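# Apprenticeship Learning of Unknown Stochastic Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic STRIPS operators can be learned efficiently from a teacher's traces if the list of possible effects is supplied in advance. This paper asks what it costs to withhold the list. For actions with $k$ effects over $n$ atoms and a small noise outcome, $\tilde O(n)$ traces suffice when computation is free. We give a polynomial-time learner that needs $\tilde O(n^{d/2})$ traces, where $d=\lfloor\log_2k\rfloor+1$. Under the standard noisy-XOR conjecture, this exponent is optimal for every fixed $k\ge2$, even with an optimal teacher. Without the noise outcome, we determine the exponent to within $1/2$. The learner rests on an online predictor for $d$-wise parities that attains the exponent $d/2$ for odd as well as even $d$.

## 1. Introduction

A demonstration shows what an action did, but it can hide much of what the action does. An effect that makes an atom true leaves no mark if the atom was true already. When an action has several random effects, the observer sees a fragment of one of them and is not told which.

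Walsh et al. (2010) showed that an apprentice can learn the preconditions and effect probabilities of Stochastic STRIPS operators from polynomially many traces. Their Proposition 3 assumes that the effects themselves are given. The assumption looks removable: $k$ effects over $n$ atoms take only $O(kn)$ bits to describe, and a teacher relieves the agent of exploration. We ask: *how many traces does a computationally efficient apprentice need if it must discover the effects?*

Under a standard hardness assumption, the answer is that each doubling of the number of effects costs a factor of $\sqrt n$. For a teacher who demonstrates only when it can do better, and operators with a small noise outcome, the numbers of traces are as follows, up to factors $n^{o(1)}$.

| Effects per action | 2–3 | 4–7 | 8–15 | 16–31 |
|---|---|---|---|---|
| Unlimited computation | $n$ | $n$ | $n$ | $n$ |
| Polynomial time | $n$ | $n^{3/2}$ | $n^2$ | $n^{5/2}$ |

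The upper bounds are unconditional and allow adversarial start states. The lower bounds hold in three-step domains where planning is easy. We also show that the result of Walsh et al. does not survive the removal of its assumption: no agent is polynomial in both $n$ and $k$, unless noisy parities can be learned far faster than is now known.

## 2. Terminology

This section describes the operators, the protocol, and the online problem to which we reduce effect learning. We fix $k\ge2$ and put $d=\lfloor\log_2k\rfloor+1$, so that $2^{d-1}\le k<2^d$. Except in Section 4.2, constants may depend on $k$. Total variation distance is written $\mathrm{TV}$.

### 2.1. Stochastic STRIPS with Unknown Effects

A state $s\in\{\pm1\}^n$ gives the values of $n$ atoms, with $+1$ meaning true. Each action $a\in A$ has a precondition, which is a conjunction of literals. It also has at most $k$ effects $\omega_i$, each a pair of Add and Delete lists, with probabilities $p_i$.

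If the precondition is false, the state is unchanged and a failure is signaled. Otherwise the next state is drawn from a distribution $P(s,a)$ satisfying

$$\mathrm{TV}\big(P(s,a),\bar P(s,a)\big)\le\alpha,\qquad \bar P(s,a)=\sum_i p_i\,\delta_{\omega_i(s)}.$$

The case $\alpha=0$ is the propositional form of the model of Walsh et al. (2010). Positive $\alpha$ accommodates the *noise outcome* of Pasula et al. (2007), a rare event in which anything may happen.

Some operators may be given to the agent in full, and these may have more than $k$ effects. For the others, the preconditions, effects and probabilities are all unknown.

### 2.2. Apprenticeship Learning

An episode has $H$ steps. Its return is a known function of the trajectory with values in $[0,1]$, and $V^\pi(s_0)$ is the expected return of policy $\pi$ from $s_0$.

In each episode an adversary chooses $s_0$, and the agent selects and executes a deterministic policy $\pi_A$. The teacher may then supply a *trace*, a fresh trajectory of its own policy $\pi_T$ from $s_0$.

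**Definition 1** (Walsh et al., 2010). *A trace is* **valid** *if $V^{\pi_T}(s_0)>V^{\pi_A}(s_0)+\epsilon$.*

The decision to supply a trace may depend on $s_0$, on $\pi_A$ and on all earlier episodes. We assume it does not depend on the random outcomes of the current episode. A teacher who responds exactly when a trace would be valid meets this condition.

Like the agent of Walsh et al., ours passes its learned model to a planner. Our running times cover updating and evaluating the model. In the domains of Section 4, planning takes polynomial time too.

### 2.3. A Framework for Learning Moments

For $x\in\{\pm1\}^m$ and $T\in[m]^d$, let $\chi_T(x)=x_{T_1}\cdots x_{T_d}$.

**Definition 2.** *A* **parity predictor** *holds, in round $t$, a real prediction $\hat\chi_t(T)$ for every $T\in[m]^d$. It then receives an arbitrary query $T_t$ and residual $r_t\in[-1,1]$. It has* **burn-in** *$N$ at* **rate** *$\kappa\in(0,1/2]$ if, for all $t$ and all $x$,*

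$$\sum_{s\le t}r_s\big(\chi_{T_s}(x)-\hat\chi_s(T_s)\big)\le\kappa(t+N).$$

We call the left side the regret. Exponential weights over all $2^m$ vectors, with learning rate $\kappa$, has regret at most $m/\kappa+\kappa t$. Its burn-in is therefore $m/\kappa^2$. In polynomial time we obtain the following.

**Proposition 1.** *For every $d\ge2$ there is a parity predictor with burn-in $O\big(m^{d/2}\kappa^{-3}\log(m/\kappa)\big)$ that takes time $\mathrm{poly}(m^d,1/\kappa)$ per round.*

The building block is a form of matrix exponential weights. Write $\langle G,X\rangle=\operatorname{tr}(GX)$ and $\|G\|_1=\sum_{ij}|G_{ij}|$.

**Lemma 1.** *Let $\eta\in(0,1/2]$. Suppose symmetric $M\times M$ matrices $G_t$ arrive online, with all absolute row sums at most $\rho$. One can compute $X_t$ from $G_1,\dots,G_{t-1}$ so that, for every $v\in\{\pm1\}^M$,*

$$\sum_t\big(v^\top G_tv-\langle G_t,X_t\rangle\big)\le\frac{\rho M\ln M}{\eta}+\eta\sum_t\|G_t\|_1 .$$

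*Proof.* By scaling, take $\rho=1$. Let $\Lambda_t$ be the diagonal matrix of absolute row sums of $G_t$. Cauchy–Schwarz gives $\|G_tw\|^2\le\sum_{ij}|(G_t)_{ij}|w_j^2$ for all $w$, so $G_t^2\preceq\Lambda_t\preceq I$. Set

$$S_t=\sum_{s<t}(\eta G_s-\eta^2\Lambda_s),\qquad X_t=Me^{S_t}/\operatorname{tr}e^{S_t}.$$

We use the monotonicity of $\operatorname{tr}\exp$, the Golden–Thompson inequality $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$, and $e^{u-u^2}\le1+u$ for $|u|\le1/2$. They give

$$\operatorname{tr}e^{S_{t+1}}\le\operatorname{tr}\big(e^{S_t}e^{\eta G_t-\eta^2G_t^2}\big)\le\Big(1+\frac{\eta}{M}\langle G_t,X_t\rangle\Big)\operatorname{tr}e^{S_t}.$$

The final matrix $S$ therefore satisfies

$$\frac{v^\top Sv}{M}\le\ln\operatorname{tr}e^S\le\ln M+\frac\eta M\sum_t\langle G_t,X_t\rangle.$$

Substitute $v^\top\Lambda_tv=\|G_t\|_1$ and rearrange. □

*Proof of Proposition 1.* Split each query as $(i,j,l)$, where $j,l\in V=[m]^{\lfloor d/2\rfloor}$ and $i\in U=[m]^{d\bmod2}$. Then $|V|\sqrt{|U|}=m^{d/2}$. For fixed $x$, we have $\chi_{(i,j,l)}(x)=a_ib_jb_l$ for some sign vectors $a,b$. Abbreviate $\chi_t=\chi_{T_t}(x)$, and set

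$$\Gamma=\ln\frac m\kappa,\quad L=\Big\lceil\frac{\Gamma}{\kappa^2}\Big\rceil,\quad K=\Big\lceil\frac{|V|\Gamma}{\kappa^3\sqrt{|U|}}\Big\rceil,\quad N=K|U|,\quad\lambda=\frac1{\kappa K}.$$

It suffices to achieve regret $O(\kappa N)$ over at most $N$ rounds. We then restart every $N$ rounds and rescale $\kappa$ by a constant.

The query $(i,j,l)$ *contains* the pairs $(i,j)$ and $(i,l)$. A pair becomes *heavy* once $L$ queries have contained it. A query is heavy if it contains a pair that is already heavy, and *light* otherwise. We run one copy of Lemma 1 for each kind. A query determines a matrix $F_t$, described below. We predict $\langle F_t,X_t\rangle$ and then supply $G_t=r_tF_t$. Both copies have $\ln M=O(\Gamma)$.

*Heavy queries.* At most $2N/L$ pairs become heavy. Index the matrix by $V$ and $\lfloor2N/L\rfloor$ extra slots, and give each pair a slot when it becomes heavy. If $(i,j)$ is heavy, $F_t$ has entry $1/2$ in the two positions joining its slot to $l$, and zeros elsewhere. Otherwise exchange the roles of $j$ and $l$.

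Let $v$ equal $b$ on $V$, equal $a_ib_j$ on the slot of $(i,j)$, and equal $1$ on unused slots. Then $v^\top F_tv=\chi_t$. With $\rho=1$ and $\eta=\kappa$, the regret on heavy queries is at most

$$O\big((|V|+N/L)\Gamma/\kappa\big)+\kappa N=O(\kappa N).$$

*Light queries.* For each $i$, divide the light queries with first coordinate $i$ into consecutive buckets of size $K$. There are at most $N/K+|U|=2|U|$ buckets.

Index the matrix by two copies of $V\times V$. Build $F_t$ from the earlier queries $s$ in the bucket of $t$. For each such $s$, add $\lambda r_s$ to the two positions joining $(j_s,j_t)$ in the first copy to $(l_s,l_t)$ in the second. Take $v=(b\otimes b,\,b\otimes b)$. Queries in one bucket share the sign $a_i$, so

$$v^\top F_tv=2\lambda\sum_s r_s\chi_s\chi_t .$$

Let $Z=\sum_t r_t\chi_t$, summed over one bucket. Then

$$Z\le\frac1{4\lambda}+\lambda Z^2=\frac1{4\lambda}+\lambda\sum_tr_t^2+\sum_tr_t\,v^\top F_tv.$$

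Over all buckets, the first two terms total at most $|U|/(2\lambda)+\lambda N\le2\kappa N$.

Each pair is contained in at most $L$ light queries, so the absolute row sums of $F_t$ are at most $\lambda L$. Also $\|F_t\|_1\le2\lambda K=2/\kappa$. Lemma 1 with $\eta=\kappa^2$ gives

$$\sum_tr_t\big(v^\top F_tv-\langle F_t,X_t\rangle\big)\le O\Big(\frac{|V|^2\Gamma^2}{\kappa^5K}\Big)+2\kappa N=O(\kappa N),$$

because $|V|^2\Gamma^2\le\kappa^6K^2|U|$. The regret on light queries is thus also $O(\kappa N)$.

All matrices have polynomial size. Computing each prediction only to accuracy $\kappa$ adds at most $\kappa N$ to the regret. □

## 3. Efficiency Results

We now turn a parity predictor into an apprentice.

### 3.1. Predicting Effects from Moments

Encode an effect $\omega$ as $x(\omega)\in\{\pm1\}^m$, with $m=2n+1$. Coordinate $(j,b)$ is the value of atom $j$ after the effect if its value before was $b$. The last coordinate is always $1$.

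For a nonempty set $J$ of at most $d$ atoms, let $T(s,J)$ list the coordinates $(j,s_j)$ for $j\in J$, padded to length $d$ with the last coordinate. The moments of the next state are then

$$\mu(J):=\mathbb E_{s'\sim\bar P(s,a)}\prod_{j\in J}s'_j=\sum_ip_i\,\chi_{T(s,J)}\big(x(\omega_i)\big).\tag{1}$$

There are order $n^d$ moments at each state, and one noisy transition does not show which of them is mispredicted. Algorithm 1 narrows the search. It groups atoms that it expects to agree, and then tests either the grouping or a moment of the few group representatives.

> **Algorithm 1** Effect Learner, with parameter $\theta\in(0,1/2]$
>
> Maintain a parity predictor with rate $\theta^4$.
>
> **Predict($s$):**
> 1. Let $\hat\mu(J)$ be $\hat\chi(T(s,J))$ clipped to $[-1,1]$.
> 2. Start with $R=\emptyset$ and scan the atoms. Attach atom $j$ to the first representative $u\in R$ with $\hat\mu(\{j,u\})\ge1-\theta$. If there is none, add $j$ to $R$.
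> 3. If $|R|$ reaches $2^k+1$, stop the scan, declare *overflow*, and predict $s'=s$.
> 4. Otherwise, find a distribution $Q$ on $\{\pm1\}^R$ minimizing the largest deviation from $\hat\mu$ of its moments of order $1,\dots,d$. Predict that the representatives follow $Q$ and that every other atom copies its representative.
>
> **Update($s,s'$):** Run Predict($s$) and toss a fair coin.
> - *Heads.* Draw $J$ uniformly from the nonempty subsets of $R$ of size at most $d$. Set $r=\frac12\big(\prod_{j\in J}s'_j-\hat\mu(J)\big)$.
> - *Tails.* If there was no overflow and some atom differs in $s'$ from its representative, let $J$ be the first such pair and set $r=-\theta^2$. Otherwise set $J=\{1\}$ and $r=0$.
>
> Send $(T(s,J),r)$ to the predictor.

Step 4 is a linear program with a constant number of variables and constraints.

Define the *gain* of an update as $g=r(\mu(J)-\hat\mu(J))\in[-2,2]$. If $\hat\chi>1$ then $r\le0$, and if $\hat\chi<-1$ then $r\ge0$. Hence $g\le r(\mu(J)-\hat\chi)$. Averaging Definition 2 over the effects and using (1), any $t$ updates satisfy

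$$\sum g\le\theta^4(t+N),\tag{2}$$

where $N$ is the predictor's burn-in.

### 3.2. Effect-Agent and Efficient Apprenticeship Learning

> **Algorithm 2** Effect-Agent
>
> For each unknown action, keep an Effect Learner and a conjunction, initially of all $2n$ literals. The model predicts failure where the conjunction is false and calls Predict elsewhere.
>
> In each episode, execute an optimal policy for the model. If a trace arrives:
> 1. Choose one step $(s,a,s')$ uniformly from the $2H$ steps in the agent's trajectory and the trace.
> 2. If $a$ is a given action or the step failed, do nothing.
> 3. Otherwise, if the conjunction for $a$ is false at $s$, delete its violated literals.
> 4. Otherwise, call Update($s,s'$) for $a$.

**Theorem 1.** *There is a constant $c_k>0$ with the following property. Let $\epsilon,\zeta,\delta\in(0,1)$, let $\theta=c_k\epsilon\sqrt\zeta/H$, and suppose $\alpha\le\theta^4$. With probability at least $1-\delta$, for every $t$, at most $\zeta(t+B)$ of the first $t$ traces received by Effect-Agent are valid, where*

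$$B=O\Big(\theta^{-12}\big(|A|\,n^{d/2}\log(n/\theta)+\log(1/\delta)\big)\Big).$$

*Each update and prediction takes time polynomial in $n$ and $1/\theta$. With exponential time, $n^{d/2}$ can be replaced by $n$.*

Taking $\zeta=1/2$ shows that a teacher who supplies only valid traces supplies at most $B$ of them over the agent's lifetime.

The main step is to show that an inaccurate prediction produces gain, which (2) limits.

**Lemma 2.** *Suppose $\alpha\le\theta^4$ and the precondition of $a$ holds at $s$. Let $\mathrm{err}$ be the total variation distance between Predict($s$) and $P(s,a)$. An update with $s'\sim P(s,a)$ has*

$$\mathbb E\,g\ge c\,\theta^2\,\mathrm{err}^2-C\theta^4,$$

*where $c\in(0,1]$ and $C$ depend only on $k$.*

*Proof of Theorem 1.* Each learned conjunction always implies the true precondition, and it changes at most $n+1$ times.

For the $i$th trace, let $Y_i$ be $0$ in step 2, $1$ in step 3, and the gain in step 4. Summing (2) over the actions gives

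$$\sum_{i\le t}Y_i\le\theta^4(t+|A|N)+(n+1)|A|.\tag{3}$$

Let $\mathrm{err}(s,a)$ be the total variation error of the full model, including the failure signal. It is $0$ in step 2 and at most $1$ in step 3. Given the chosen pair $(s,a)$, the outcome has its true distribution. So in all three cases, $Y_i$ satisfies the inequality of Lemma 2 conditionally on $(s,a)$.

Let $\mathbb E_i$ condition on the earlier episodes, the start state, the agent's policy and the decision to supply the $i$th trace. By Section 2.2, both trajectories retain their usual laws under this conditioning.

Couple the model with the environment until their outcomes first differ. This shows that the model value $\hat V^\pi$ of any policy satisfies

$$|V^\pi-\hat V^\pi|\le\mathbb E^\pi\sum_h\mathrm{err}(s_h,a_h),$$

with the expectation taken in the true environment. Put $\Delta_i=\max\{0,V^{\pi_T}-V^{\pi_A}\}$. Since $\hat V^{\pi_A}\ge\hat V^{\pi_T}$, the chosen step satisfies $\Delta_i\le2H\,\mathbb E_i\,\mathrm{err}(s,a)$. By Jensen's inequality,

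$$\mathbb E_iY_i\ge\frac{c\theta^2\Delta_i^2}{4H^2}-C\theta^4.\tag{4}$$

Since $|Y_i|\le2$, Hoeffding's lemma makes

$$\exp\Big(\theta^4\sum_{i\le t}(\mathbb E_iY_i-Y_i)-2\theta^8t\Big)$$

a nonnegative supermartingale starting at $1$. We stop it if the traces cease. With probability at least $1-\delta$ it never exceeds $1/\delta$. On that event, (3) and (4) give, for all $t$,

$$\sum_{i\le t}\Delta_i^2\le C'H^2\theta^2(t+B),\qquad B=|A|N+\frac{(n+1)|A|}{\theta^4}+\frac{\ln(1/\delta)}{\theta^8},$$

for a constant $C'\ge4$. Each valid trace contributes more than $\epsilon^2$ to the left side, so $c_k=1/\sqrt{C'}$ gives the claim. For $N$, use Proposition 1 or exponential weights, with $\kappa=\theta^4$. □

To prove Lemma 2, we need moments of order at most $d$ to determine a distribution with $k$ support points. The following is a stable form of the neighborliness of marginal polytopes (Kahle, 2010).

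**Lemma 3.** *Let $|R|\le2^k$. Let $Q'$ and $Q$ be distributions on $\{\pm1\}^R$, with $Q'$ supported on at most $k$ points. If their moments of order at most $d$ differ by at most $e$, then $\mathrm{TV}(Q',Q)=O(e)$.*

*Proof.* We claim that a nonzero function $f$ on the cube that is orthogonal to all monomials of degree at most $j$ is positive at $2^j$ or more points.

For $j=0$ this holds because $f$ sums to zero. For $j\ge1$, choose a coordinate $y_u$ on which two support points of $f$ differ. The functions $f(y)(1\pm y_u)/2$ are nonzero, have disjoint supports, and are orthogonal to all monomials of degree at most $j-1$. The claim follows by induction.

Now consider the functions with $\sum_y|f(y)|=1$ that are positive at no more than $k$ points. They form a compact set. As $k<2^d$, their largest absolute moment of order at most $d$ is positive, and so is bounded below by a constant depending only on $k$. Apply this to a multiple of $Q'-Q$, which is positive only on the support of $Q'$. □

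*Proof of Lemma 2.* Replacing $P(s,a)$ by $\bar P=\bar P(s,a)$ changes $\mathbb Eg$ by at most $4\alpha$ and $\mathrm{err}^2$ by at most $2\alpha$. We may therefore assume that the two are equal.

Let $e$ be the largest value of $|\mu(J)-\hat\mu(J)|$ over nonempty $J\subseteq R$ of size at most $d$. Let $\beta$ be the probability that some atom differs from its representative in $s'$, with $\beta=0$ on overflow. We first show that

$$\mathrm{err}\le\beta+O(e/\theta).\tag{5}$$

On overflow, two of the $2^k+1$ representatives agree in every successor $\omega_i(s)$. That pair has $\mu=1$ and $\hat\mu<1-\theta$. Thus $e>\theta$, and (5) holds.

Without overflow, the marginal of $\bar P$ on $R$ achieves deviation $e$ in step 4. The moments of $Q$ are therefore within $2e$ of those of this marginal, and Lemma 3 puts the two distributions within $O(e)$ of each other. Extending the marginal by copying gives a distribution within $\beta$ of $\bar P$. This proves (5).

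On heads, $J$ is independent of $s'$ and is drawn from a constant number of sets. The expected gain is

$$\tfrac12\,\mathbb E_J\big(\mu(J)-\hat\mu(J)\big)^2=\Omega(e^2).$$

On tails, suppose $s'=\omega_i(s)$ separates an atom from its representative. The chosen pair has $\mu(J)\le1-2p_i$ and $\hat\mu(J)\ge1-\theta$, so the gain is at least $\theta^2(2p_i-\theta)$. These effects have total probability $\beta$, and all others give zero gain. Summing over them, the expected gain is at least

$$\theta^2\sum_ip_i(2p_i-\theta)\ge\theta^2\sum_i\Big(p_i^2-\frac{\theta^2}4\Big)\ge\frac{\theta^2\beta^2}k-\frac{k\theta^4}4 .$$

Altogether $\mathbb Eg\ge\Omega(e^2+\theta^2\beta^2)-O(\theta^4)$, and (5) completes the proof. □

## 4. Hard Domain Classes

Any agent can be forced to receive $\Omega(n)$ valid traces in expectation. Let a deterministic action add a random subset of the atoms. Start episode $j$ with only atom $j$ false, and reward the agent for announcing in advance whether it will be added. Half of the announcements are wrong in expectation.

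This settles the exponent for unlimited computation and for $k=2,3$. For larger $k$ the obstacle is computational.

### 4.1. A Fixed Number of Effects

**Assumption 1** (Noisy XOR). *Fix $d\ge3$, $\nu\in(0,1/2)$ and $\xi>0$. Draw $m^{d/2-\xi}$ independent uniform $d$-subsets of $[m]$. No randomized polynomial-time algorithm has constant advantage in distinguishing the following labelings.*

- *Planted: for a uniform $z\in\{\pm1\}^m$, each set is labeled by the product of its entries of $z$, flipped independently with probability $\nu$.*
- *Null: the labels are independent uniform signs.*

Assumptions of this kind go back to Alekhnovich (2003). The threshold $m^{d/2}$ is supported by statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017).

**Theorem 2.** *Suppose Assumption 1 holds. Fix $k\ge4$, $\alpha>0$, $\xi>0$ and $\epsilon\le1/2$. No polynomial-time agent can guarantee, with probability $2/3$, at most $n^{d/2-\xi}$ valid traces. This holds with $H=3$, four actions of which only one is unknown, and an optimal teacher who supplies only valid traces. For $\alpha=0$ and $k\ge8$, it holds with $d-1$ in place of $d$.*

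A direct encoding of noisy XOR fails here. If the best action is determined by one parity, an optimal teacher reveals that parity without noise, and Gaussian elimination solves the problem. We instead make the best action depend on a lopsided majority of many parities. The reduction can arrange such a majority using only noisy labels.

*Proof.* We may assume $\alpha\le1/20$ and $\xi<1$.

*The domain.* Let $W=\lceil\ln^2m\rceil$, and let $z_{g,j}$ be hidden signs for $g\in[d]$ and $j\in[m]$. The *parity* of a tuple $(j_1,\dots,j_d)$ is $\prod_gz_{g,j_g}$. There are atoms $D(w,g,j)$ for $w\in[W]$, and a constant number of atoms recording a phase and a guess. Thus $n=\tilde O(m)$.

*Table 1.* The guessing domain. Every effect also advances the phase. Only Try is unknown.

| Action | Precondition | Effects |
|---|---|---|
| Guess($\sigma$), $\sigma=\pm1$ | phase 0 | Record $\sigma$. |
| Select | phase 1 | Draw $w$ uniformly. **ADD** every $D(w',g,j)$ with $w'\ne w$. |
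| Try | phase 2 | Draw $u\in\{\pm1\}^d$. **ADD** every $D(w,g,j)$ with $u_gz_{g,j}=1$. |

In Try, the product of the entries of $u$ is $1$ with probability $1-\alpha$, and $u$ is uniform given its product. So Try is within $\alpha$ of an operator with $2^{d-1}\le k$ effects. The return is $1$ if all three phases are completed and the product of all the $D$ atoms equals the guess. Otherwise it is $0$.

A start state lists $W$ tuples. In copy $w$, the false atoms are exactly the $d$ atoms $D(w,g,j_g)$ named by tuple $w$. After Select, only one copy has false atoms, and Try gives them the values $u_gz_{g,j_g}$. The product of these values is the tuple's parity, flipped with probability $\alpha$. Given that product, the values are uniform.

We use only start states in which at least $90\%$ of the tuples have a common parity $\sigma$. The optimal teacher guesses $\sigma$ and has value at least $0.9\cdot0.95>0.85$. A policy with any other first action has value less than $0.15$. The teacher supplies a trace exactly when the agent's first action differs from its own, so every trace is valid.

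*Preparing the examples.* Suppose an agent has the stated guarantee. Let $E=\lceil m^{d/2-\xi/2}\rceil$, which for large $m$ is at least four times its trace bound.

Take a noisy-XOR instance with $dm$ variables and noise $\nu=\alpha^3$. Divide the variables into $d$ equal groups, and keep the examples that have one variable in each group. A constant fraction survives, so $(dm)^{d/2-\xi/4}$ examples yield $3WE$ uniform labeled tuples with probability $1-o(1)$.

We turn each label into three. For $b=\pm1$, let $\mathcal P_b$ be the law of three copies of $b$, each flipped independently with probability $\alpha$. Given label $b$, draw $(\ell_0,\ell_1,\ell_2)$ from

$$\mathcal K_b=\frac{(1-\nu)\mathcal P_b-\nu\mathcal P_{-b}}{1-2\nu}.$$

This is a distribution, since all point probabilities of $\mathcal P_{\pm1}$ lie in $[\nu,1-\nu]$. Also $(1-\nu)\mathcal K_b+\nu\mathcal K_{-b}=\mathcal P_b$. In the planted case, the three labels are therefore independent $\alpha$-noisy copies of the true parity. Sort the tuples into two piles according to $\ell_0$.

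*The test.* Simulate $E$ episodes as follows.

1. Draw a uniform sign $\sigma$, and build the start state from $W$ unused tuples of pile $\sigma$.
2. Run the agent. If it executes Try in phase 2, draw the $d$ values uniformly subject to having product $\ell_1$ of the selected tuple.
3. If the agent did not begin with Guess($\sigma$), supply a trace of Guess($\sigma$), Select, Try, using $\ell_2$ in the same way.

Answer "planted" if at most $E/4$ traces were supplied. If a pile has fewer than $WE$ tuples, answer "null".

*Planted case.* With probability $1-o(1)$ over $z$, the fraction of tuples with parity $+1$ lies in $[0.45,0.55]$. Fix such a $z$. Both piles are then large enough with probability $1-o(1)$.

The members of pile $\sigma$ are independent, and by Bayes' rule each has parity $\sigma$ with probability at least $0.93$. By Hoeffding's inequality, every start state has a $90\%$ majority equal to its $\sigma$, except with probability $Ee^{-\Omega(W)}=o(1)$.

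Condition on tuples, labels $\ell_0$ and signs $\sigma$ for which this holds. The start states are now fixed, while $\ell_1$ and $\ell_2$ still carry independent noise. The simulation is thus exactly an interaction with the true domain and teacher. The test answers "planted" with probability at least $2/3-o(1)$.

*Null case.* The tuples are independent of their labels. Each $\sigma$ is therefore uniform given the start state and the earlier episodes, and each episode produces a trace with conditional probability at least $1/2$. The test answers "planted" with probability $o(1)$. This contradicts Assumption 1.

Finally, the construction with $d-1$ groups and flip probability $1/20$ uses at most $2^{d-1}\le k$ effects in all. It needs no noise outcome, which proves the claim for $\alpha=0$. □

In these domains, exhaustive planning in Effect-Agent's model takes polynomial time. For fixed $\epsilon$, Theorem 1 also tolerates a constant $\alpha$ there. The two theorems therefore give matching exponents on the same family.

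### 4.2. A Growing Number of Effects

When the effects are given, the learner of Walsh et al. (2010) is polynomial in both $n$ and $k$. Our construction relates the same goal without the list to ordinary learning parity with noise (LPN). In LPN, the examples are uniform vectors in $\mathbb F_2^D$, and one must distinguish noisy inner products with a uniform secret from random labels.

**Corollary 1.** *Suppose an agent for Stochastic STRIPS with unknown effects and $\alpha=0$ runs in time polynomial in $n$ and $k$ on three-step, four-action domains. Suppose that, for $\epsilon=1/2$ and with probability $2/3$, it receives at most $\mathrm{poly}(n,k)$ valid traces. Then LPN with noise $1/8000$ can be solved with constant advantage in time $2^{O(\sqrt D)}$.*

*Proof.* By padding, take $D=d^2$, and let $m=2^d$. Cut each example into $d$ blocks of $d$ bits and read it as a tuple in $[m]^d$. Cut the secret into blocks $y_g$, and put $z_{g,j}=(-1)^{\langle y_g,j\rangle}$. The LPN label is then a noisy copy of the tuple's parity, and this parity is unbiased unless the secret is zero.

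Run the test of Theorem 2 with flip probability $1/20$, counting all $k=2^d$ vectors $u$ as effects. Let $E$ be the larger of $m$ and four times the trace bound. Then $n$, $k$ and $E$ are $2^{O(d)}$, and $Ee^{-\Omega(W)}=o(1)$ still holds. The analysis is unchanged. □

The best known running time for constant-noise LPN is $2^{O(D/\log D)}$ (Blum et al., 2003). Hardness against time $2^{O(\sqrt D)}$ is an established cryptographic assumption (Yu & Zhang, 2016).

## 5. Related Work and Conclusions

Pasula et al. (2007) learn stochastic effects by greedy search, without a sample guarantee. Walsh et al. (2009; 2010) learn the probabilities of a given list of effects, and Algorithm 2 follows the plan-and-correct design of the latter paper. Juba & Stern (2022) treat effects that change atoms independently. Closest to our setting, Deng & Juba (2023) use moments of order $O(\log k)$ to learn safe models with a constant number of effects from sampled trajectories. The idea of identifying effects through low-order moments is thus not ours. Our contribution is the optimal exponent for efficient learners, with adversarial start states.

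Lemma 1 is a variant of online matrix prediction (Hazan et al., 2012), with a potential in the style of Foster et al. (2018). Applying those methods to a flattened tensor gives burn-in of order $m^{\lceil d/2\rceil}$. Offline, the exponent $d/2$ is known for tensor completion from uniformly sampled entries (Barak & Moitra, 2016) and for semirandom refutation (Abascal et al., 2021). We borrow the squaring step and the heavy/light split from that literature. We know of no earlier adversarial online bound with exponent $d/2$ for odd $d$. On the hardness side, Daniely et al. (2013) derived gaps between statistical and efficient sample complexity from random constraint problems. Masking signs so that only their product is visible is a standard device in secure computation (Feige et al., 1994).

We have shown that unknown effects cost an efficient apprentice $n^{d/2}$ traces, although about $n$ traces contain enough information. The superlinear lower bounds are conditional, and the constants in Theorem 1 grow rapidly with $k$. Two questions remain open. With no noise outcome at all, the exponent lies between $(d-1)/2$ and $d/2$, and we do not determine it. For a teacher whose traces are almost all invalid, Theorem 1 bounds the fraction of valid traces but not their lifetime number, and we do not know whether the same exponent is achievable for that number.
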